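# Phase transition in PCA under arbitrary missingness: The mechanism matters, not only the rate!

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a principal component can be learned when the data themselves decide which entries go missing? Ipsen and Hansen (2019) argued by the replica method that deleting entries independently at rate $m$ multiplies the signal-to-noise ratio by $1-m$. Here the deleted set may depend on the whole sample in any known way. For every such mechanism we prove a variational formula for the mutual information and locate the phase transition exactly. Under a connectivity condition the formula also gives the optimal learning curve. For data missing at random, only the law of the missingness pattern matters. Over all mechanisms, the worst possible factor at the transition is an explicit $\tau_*(m)$, which behaves like $\frac{\pi}{6}(1-m)^3$ as $m\to1$.

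## 1 Introduction

Principal component analysis (PCA) looks for a direction of excess variance. In its probabilistic form (Tipping and Bishop, 1999), the samples are

$$x_n=\sqrt{S/D}\,z_n a+g_n,\qquad n=1,\dots,N=\lfloor\alpha D\rfloor. \tag{1}$$

We take $a,g_n\in\mathbb R^D$ and $z_n\in\mathbb R$ to be independent standard Gaussians. The signal direction $a/|a|$ is then uniform on the sphere, and the signal-to-noise ratio tends to $S$. A unit vector $\hat a$ is scored by $R^2=(\hat a\cdot a)^2/|a|^2$.

The case of complete data is well understood. As $D\to\infty$, the score of the leading sample eigenvector tends to

$$\rho(\alpha,S)=\max\Big\{0,\ \frac{\alpha S^2-1}{S+\alpha S^2}\Big\}. \tag{2}$$

This curve came from statistical mechanics (Biehl and Mietzner, 1993) and was proved by Paul (2007). Miolane (2017) determined the corresponding Bayes-optimal limits. Learning starts at $\alpha S^2=1$.

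## 2 Learning when the data decide what is missing

A *mechanism* is a family of probabilities $\pi(\omega\mid x)$ on subsets $\omega\subset\{1,\dots,D\}$, measurable in $x$. Independently for each sample, a set $\Omega\sim\pi(\cdot\mid x)$ is drawn and we observe $y=(\Omega,x_\Omega)$. The mechanism is known and may change with $D$.

Data are *missing completely at random* (MCAR) if $\pi$ does not depend on $x$. They are *missing at random* (MAR) if $\pi(\omega\mid x)$ depends only on $x_\omega$ (Rubin, 1976).

For independent deletion of entries, Ipsen and Hansen (2019) obtained the curve

$$\rho\big(\alpha,(1-m)S\big). \tag{3}$$

They point out that probabilistic PCA needs only MAR, but their calculation assumes MCAR.

Rigorous spectral results for data-independent masks include those of Dobriban, Leeb and Singer (2016), Cheng et al. (2026) and, for partial least squares, Gjølbye et al. (2026). Mechanisms that act on each entry separately fall under the principle of channel universality (Lesieur, Krzakala and Zdeborová, 2015), developed for inhomogeneous channels by Guionnet et al. (2022). These are the closest earlier results. Other work on informative missingness concerns identifiability or rates (Sportisse, Boyer and Josse, 2020; Verchand et al., 2026). We know of no earlier sharp result that lets the deletion of an entry depend arbitrarily on the rest of its sample.

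Write $\mathbb E_0$ and $\mathbb P_0$ for expectation and probability over $(x,y)$ when $x\sim\mathcal N(0,I)$. Define

$$m=1-\mathbb E_0|\Omega|/D,\qquad T=\mathbb E_0[x\mid y],\qquad C_y=\mathrm{Cov}_0(x\mid y).$$

After averaging over $a$, one sample from (1) has Kullback–Leibler divergence $O(1/D)$ from $\mathcal N(0,I)$. So $m$ is the actual missing rate up to $o(1)$.

We call a sequence of mechanisms *unambiguous* if $\mathbb E_0\|C_y\|=o(D)$, where $\|\cdot\|$ is the operator norm. This can fail, for instance when the mask reveals many deleted signs up to one global flip.

## 3 Extending the learning curve to every mechanism

For a matrix $0\preceq Q\prec I$, split $a=v+v'$ with independent $v\sim\mathcal N(0,Q)$ and $v'\sim\mathcal N(0,I-Q)$. The mechanism enters through the mutual information between $v$ and a single incomplete sample,

$$\Psi(Q)=I(v;y).$$

Define

$$\varphi_D(\alpha,h)=\sup_{0\preceq Q\prec I}\Big\{\alpha\Psi(Q)+\frac{(1+h)\operatorname{tr}Q+\log\det(I-Q)}{2D}\Big\}. \tag{4}$$

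Here $h\ge0$ is the strength of an optional *hint* $\sqrt h\,a+W$, with $W$ an independent standard Gaussian vector. Let $R_D^2(\alpha,h)$ be the largest expected score of an estimator that sees the incomplete samples and the hint. The original problem is $h=0$.

The functions $\varphi_D$ are convex and uniformly Lipschitz, because $0\le\Psi\le S/2$. Every sequence of mechanisms therefore has a subsequence along which $\varphi_D$ converges to a limit $\varphi$. We work along such a sequence and set

$$q(\alpha,h)=2\,\partial_h^+\varphi(\alpha,h),\qquad \alpha_c=\sup\{\alpha:\varphi(\alpha,0)=0\}.$$

**Theorem 1.** *Fix $S,\alpha>0$.*

*(a) For each $h\ge0$, uniformly over all mechanisms,*

$$\tfrac1D I(a;y_1,\dots,y_N,\text{hint})=\alpha I(a;y)+\tfrac h2-\varphi_D(\alpha,h)+o(1).$$

*(b) $R_D^2(\alpha,h)\to q(\alpha,h)$ at every $h>0$ where $\varphi(\alpha,\cdot)$ is differentiable.*

*(c) Without a hint, $\limsup R_D^2(\alpha,0)\le q(\alpha,0)$. Moreover,*

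$$R_D^2(\alpha,0)\to0\quad\text{if }\alpha<\alpha_c,\qquad\liminf R_D^2(\alpha,0)>0\quad\text{if }\alpha>\alpha_c.$$

*(d) $R_D^2(\alpha,0)\to q(\alpha,0)$ at every $\alpha$ where $\varphi(\cdot,0)$ is differentiable, provided one of the following holds with a constant $c>0$ or $\tau>0$:*

- *(C1) For every $x$, the sample is left intact with probability at least $c$.*
- *(C2) The mechanism is MAR, and $\mathbb P_0(i,j\in\Omega)\ge c$ for all $i,j$.*
- *(C3) The mechanism is unambiguous, and $\sup_{\|A\|\le1}\mathbb E_0|T^\top AT-\tau\operatorname{tr}A|=o(D)$.*

Parts (a)–(c) assume nothing about the mechanism. The differentiability requirements exclude at most countably many values.

Part (d) needs some form of connectivity. If each sample shows only the first or only the second half of the features, the relative sign of the two halves of $a$ cannot be learned.

The proofs are in the appendix.

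## 4 The effective signal-to-noise ratio

For unambiguous mechanisms, $\Psi$ can be expressed through the imputed sample $T$. Put $\psi(u)=u-\log(1+u)$ and

$$\lambda=\sup_{\varepsilon>0}\ \limsup_{D\to\infty}\ \sup\Big\{\frac{\mathbb E_0(T^\top QT)^2}{D\operatorname{tr}Q^2}:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q^2\ge\varepsilon D\Big\}.$$

Call the mechanisms *$\tau$-balanced* if $|T|^2/D\to\tau>0$ in probability and $\operatorname{tr}|\mathbb E_0TT^\top-\tau I|=o(D)$. Condition (C3) implies this.

**Theorem 2.** *For all mechanisms, uniformly in $Q$,*

$$\Psi(Q)\ge\tfrac12\mathbb E_0\,\psi(S\,T^\top QT/D)-o(1),\qquad\text{and}\qquad\alpha_c\le\frac1{\lambda S^2}. \tag{5}$$

*For unambiguous mechanisms both relations are equalities. If they are also $\tau$-balanced, then $\varphi(\cdot,0)$ is differentiable, $\alpha_c=(\tau S)^{-2}$, and*

$$q(\alpha,0)=\rho(\alpha,\tau S).$$

## 5 Results for particular mechanisms

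Throughout this section the missing rate $m\in(0,1)$ is fixed.

**Missing at random**

Every MAR mechanism is unambiguous, and

$$\Psi(Q)=\tfrac12\mathbb E_0\,\psi\Big(\frac SD\sum_{j\in\Omega}Q_{jj}\Big)+o(1). \tag{6}$$

It therefore has the same $\varphi$ as the MCAR mechanism with the same law of $\Omega$.

Suppose that $|\Omega|/D\to1-m$ in probability and that each feature is observed with probability $1-m+o(1)$. Then the transition is at $\alpha(1-m)^2S^2=1$, and no estimator beats (3). Under (C2), the optimal curve equals (3) for every $\alpha$. Independent deletion is a special case.

**Self-masking**

Suppose entry $j$ is kept with probability $p(x_j)$, independently over $j$, for a fixed function $p$. With $G\sim\mathcal N(0,1)$, the optimal curve is $\rho(\alpha,\tau S)$, where

$$\tau=\mathbb E[G^2p(G)]+(\mathbb E[Gp(G)])^2/m.$$

This is the Fisher information that channel universality predicts.

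**Logistic selection**

Suppose that, given $x$, entries are deleted independently with log-odds that are arbitrary affine functions of the whole sample. The mechanism is then unambiguous, so $\alpha_c=1/(\lambda S^2)$.

**Lost samples**

Suppose each sample is kept whole or deleted whole, by any rule. Then $q(\alpha,0)=\rho((1-m)\alpha,S)$. In this case missing data does reduce the sample size.

**The worst mechanism**

Choose $t$ with $\mathbb P(|G|>t)=m$, and put

$$\tau_*(m)=\mathbb E[G^2;|G|\le t]=1-m-\sqrt{2/\pi}\;t\,e^{-t^2/2}.$$

**Theorem 3.** *If $\alpha(\tau_*(m)S)^2>1$, there is $c>0$ such that, for all large $D$, every mechanism with missing rate at most $m$ has $R_D^2(\alpha,0)\ge c$. If $\alpha(\tau_*(m)S)^2\le1$, deleting the entries with $|x_j|>t$ gives $R_D^2(\alpha,0)\to0$.*

For example, $\tau_*(1/2)\approx0.071$. With half the entries missing, the worst mechanism needs about 49 times as many samples as independent deletion before learning starts.

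## 6 Discussion

The rule $S\mapsto(1-m)S$ extends to all balanced MAR mechanisms. Beyond MAR, the missing rate does not determine the transition, but it bounds it sharply. No coordination of the deletions within a sample can delay learning more than censoring the tails does.

The results concern the best estimator, and we make no claim about running time. The mechanism must treat samples separately and depend on $a$ only through $x$. It must also be known, except under MAR, where it cancels from the posterior.

## Appendix A: Proofs in the limit of large dimension

We add samples one at a time. The main difficulty is that an arbitrary mechanism might respond to non-Gaussian features of the current posterior mean. Lemma 1 rules this out.

Every $o(1)$ below is proved along arbitrary sequences of mechanisms and matrices, and is therefore uniform. Constants $K$ do not depend on $D$ or on the mechanism.

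### Projections along sub-Gaussian directions

Call a random vector $U$ *sub-Gaussian* if $\mathbb Ee^{u\cdot U}\le e^{\kappa^2|u|^2/2}$ for all $u$, with $\kappa$ independent of $D$. Conditional expectations of a standard Gaussian vector qualify, by Jensen's inequality. Fixed linear combinations of sub-Gaussian vectors qualify by Hölder's inequality, whatever their dependence.

Call $U$ *concentrated* if

$$\sup_{\|A\|\le1}\mathbb E\,|U^\top AU-\mathbb E\,U^\top AU|=o(D).$$

**Lemma 1.** *Let $U,V$ be independent and sub-Gaussian. Suppose $U$ is concentrated, and put $\Sigma=\mathbb EUU^\top$. Then*

$$\mathbb E_V\big|\mathbb E_Ue^{iU\cdot V/\sqrt D}-e^{-V^\top\Sigma V/2D}\big|\to0.$$

For Gaussian $V$ this goes back to Sudakov (1978) and Diaconis and Freedman (1984). The proof uses the Stein–Tikhomirov differential equation. It also borrows the idea of a low-complexity gradient from Chatterjee and Dembo (2016) and Eldan (2018).

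*Proof.* For large $K$, each of $|U|$ and $|V|$ exceeds $K\sqrt D$ with probability at most $e^{-D}$. Condition $U$ on $|U|\le K\sqrt D$. This preserves concentration and the bounds $\mathbb E|u\cdot U|^p\le K_p|u|^p$, and it changes $\Sigma$ by $o(1)$ in norm.

Fix $\theta\in[0,1]$. For $|v|\le K\sqrt D$, put

$$\xi=U\cdot v/\sqrt D,\qquad\chi(\theta)=\mathbb Ee^{i\theta\xi},\qquad\sigma^2=\mathbb E\xi^2,$$

$$r(v)=\mathbb E[Ue^{i\theta\xi}]-i\theta\chi\,\Sigma v/\sqrt D.$$

Then $|r(v)|\le K'$ and

$$v\cdot r(v)/\sqrt D=-i(\chi'+\theta\sigma^2\chi). \tag{7}$$

We first show that $r(v)$ can be recovered from a very noisy copy of $v$. Fix $s>0$ and let $\tilde v=v+sW$, with $W$ standard Gaussian. Let $\tilde\chi$ be $\chi$ rounded to a grid of mesh $1/D$. Set

$$\hat r=\mathbb E_U\big[Ue^{i\theta U\cdot\tilde v/\sqrt D+\theta^2s^2|U|^2/2D}\big]-i\theta\tilde\chi\,\Sigma\tilde v/\sqrt D.$$

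Write $\gamma=\theta s\,U\cdot W/\sqrt D$ and $M=\mathbb E[(UU^\top-\Sigma)e^{i\theta\xi}]$. Then

$$\hat r-r=\mathbb E_U\big[Ue^{i\theta\xi}\big(e^{i\gamma+\theta^2s^2|U|^2/2D}-1-i\gamma\big)\big]+\frac{i\theta s\,MW}{\sqrt D}+\frac{i\theta(\chi-\tilde\chi)\Sigma\tilde v}{\sqrt D}.$$

Each term tends to zero in $L^2(W)$, uniformly in $v$:

- Let $U'$ be an independent copy of $U$, and put $b=\theta^2s^2U\cdot U'/D$, which is bounded. The mean square of the first term is
$$\mathbb E\big[(U\cdot U')e^{i\theta(\xi-\xi')}(e^b-1-b)\big]\le K_s\,\mathbb E|U\cdot U'|^3/D^2=O(D^{-1/2}).$$
- The matrix $M$ has bounded operator norm. Its nuclear norm is $o(D)$, by concentration and duality. Hence $\|M\|_F^2=o(D)$.
- The third term is $O(1/D)$.

Now take $v=V$. If $|V|\le K\sqrt D$, choose $\epsilon\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\epsilon V\cdot r)\ge|V\cdot r|/2$. Otherwise set $\epsilon=\tilde\chi=0$. For $\mathcal G=\sigma(\tilde V,\tilde\chi,\epsilon)$, the Gaussian channel bound gives

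$$I(V;\mathcal G)\le\kappa^2D/(2s^2)+O(\log D).$$

The Donsker–Varadhan inequality, applied to linear functions, gives $\mathbb E|\mathbb E[V\mid\mathcal G]|^2\le2\kappa^2I(V;\mathcal G)$. Since $\epsilon\hat r$ is $\mathcal G$-measurable,

$$\frac{|\mathbb E[\epsilon V\cdot r]|}{\sqrt D}=\frac{|\mathbb E[\epsilon\,\mathbb E[V\mid\mathcal G]\cdot\hat r]|}{\sqrt D}+o(1)\le\frac{\kappa^2K'}s+o(1).$$

The constant $K'$ does not depend on $s$, which is arbitrary. So (7) tends to zero in $L^1$ on the event $|V|\le K\sqrt D$. Dominated convergence in

$$\chi(1)e^{\sigma^2/2}-1=\int_0^1e^{\theta^2\sigma^2/2}(\chi'+\theta\sigma^2\chi)\,d\theta$$

completes the proof. ∎

### The information in one more sample

Let $P_v$ be the law of $y$ when $x\sim\mathcal N(0,I+Svv^\top/D)$. Define

$$\ell(r,\xi)=\mathbb E_ze^{\sqrt Sz\xi-Sz^2r/2}=(1+Sr)^{-1/2}\exp\frac{S\xi^2}{2(1+Sr)}.$$

Relative to $v=0$, the likelihood ratios of $x$ and of $y$ are

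$$L_v=\ell(|v|^2/D,\ v\cdot x/\sqrt D),\qquad\bar L_v=\mathbb E_0[L_v\mid y].$$

Under $\mathbb E_0$, the pair $(x,y)$ is taken independent of all other variables. For random $v$, put $\mathcal H(v)=\mathbb E\,\mathbb E_0[\bar L_v\log\bar L_v]$.

If $\xi\sim\mathcal N(0,r)$, then $\ell=\ell(r,\xi)$ satisfies

$$\mathbb E[\ell\log^2(e+\ell)]\le K(1+r^2). \tag{8}$$

Indeed, under the tilted law $\log\ell\le SrG^2/2$ for a standard Gaussian $G$. The function $L\log^2(e+L)$ is convex, so (8) passes to mixtures and conditional expectations.

Consequently $L$ and $L\log L$ are uniformly integrable for all the likelihood ratios below. Closeness in $L^1$ or in law thus implies closeness of $\mathbb E[L\log L]$.

**Lemma 2.** *Let $\mathcal F$ be any observations about $a$, and let $y$ be a fresh sample. Put $\mu=\mathbb E[a\mid\mathcal F]$, and assume $\mathbb E\|\mathrm{Cov}(a\mid\mathcal F)\|=o(D)$.*

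*(i) The expected total variation distance between the law of $y$ given $\mathcal F$ and $P_\mu$ tends to zero. Also $I(\mathcal F;y)=\mathcal H(\mu)+o(1)$.*

*(ii) If $\mu$ is concentrated and $Q=\mathbb E\mu\mu^\top$, then $I(\mathcal F;y)=\Psi(Q)+o(1)$.*

*Proof.* (i) Write $\langle\cdot\rangle$ for the posterior average, and $a^1,a^2$ for independent posterior draws. By the assumption, $a^1\cdot a^2$ and $a^1\cdot\mu$ both equal $|\mu|^2+o_P(D)$. Also $|\mu|^2\le\langle|a|^2\rangle\le2D$ with probability tending to one.

Let $e_w=e^{w\cdot x-|w|^2/2}$ and $\iota=\mathbf 1\{|a|^2\le2D\}$. For fixed $z$, put $c=z\sqrt{S/D}$. Then

$$\mathbb E_0\big(\langle\iota e_{ca}\rangle-e_{c\mu}\big)^2=\langle\iota^1\iota^2e^{c^2a^1\cdot a^2}\rangle-2\langle\iota e^{c^2a\cdot\mu}\rangle+e^{c^2|\mu|^2}\to0$$

in probability. Removing $\iota$ costs $\langle1-\iota\rangle$ in $L^1$. The $L^1$ distances are at most 2, so we may integrate over $z$ and $\mathcal F$ to get $\mathbb E\,\mathbb E_0|\langle L_a\rangle-L_\mu|\to0$. Conditioning on $y$ proves the first claim.

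Next, $I(\mathcal F;y)$ equals $\mathbb E\,\mathbb E_0[\langle\bar L_a\rangle\log\langle\bar L_a\rangle]$ minus the divergence of the marginal law of $y$ from $P_0$. Given $z$, the marginal of $x$ is $\mathcal N(0,(1+Sz^2/D)I)$, so that divergence is at most $3S^2/(4D)$. The second claim follows from (8).

(ii) Let $v\sim\mathcal N(0,Q)$. Part (i) with $\mathcal F=\sigma(v)$ gives

$$\Psi(Q)=\mathcal H(v)+o(1). \tag{9}$$

It remains to show that $\bar L_\mu$ and $\bar L_v$ have the same limit laws. By (8), we may replace $\ell$ by $\min(\ell,K)$ for large fixed $K$ and compare moments.

Let $x^1,\dots,x^k$ be conditionally independent copies of $x$ given $y$. The $k$th moment is

$$\mathbb E\prod_{l\le k}\min\big\{\ell(|\mu|^2/D,\ \mu\cdot x^l/\sqrt D),\,K\big\}. \tag{10}$$

Both $|\mu|^2$ and $|v|^2$ equal $\operatorname{tr}Q+o_P(D)$. Apply Lemma 1 with $U=\mu$ and $V=\sum_l\theta_lx^l$. It shows that the tight vectors $(\mu\cdot x^l/\sqrt D)_l$ and $(v\cdot x^l/\sqrt D)_l$ have asymptotically equal characteristic functions. Hence (10) changes by $o(1)$ when $v$ replaces $\mu$. ∎

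### Concentration of the posterior mean

For $H\succeq0$, let $\mathcal F_{n,H}$ consist of $y_1,\dots,y_n$ and the matrix hint $B=Ha+H^{1/2}W$. Put

$$\mu=\mathbb E[a\mid\mathcal F_{n,H}],\qquad Q_n(H)=\mathbb E\mu\mu^\top,\qquad i_n(H)=I(a;\mathcal F_{n,H}).$$

We have $0\preceq Q_n(H)\prec I$. By conditional Jensen, $Q_n$ is nondecreasing in the semidefinite order.

We use the matrix I-MMSE relation: $i_n$ is continuously differentiable, with $\nabla i_n=(I-Q_n)/2$ (Palomar and Verdú, 2006; Reeves, Pfister and Dytso, 2018).

Set $\eta=D^{-1/4}$ and

$$\Delta_n(H)=\operatorname{tr}[Q_n(H+\eta I)-Q_n(H)]/D.$$

**Lemma 3.** *Suppose $n=O(D)$, $\|H\|=O(1)$ and $\Delta=\Delta_n(H)\to0$. Then $\mathbb E\|\mathrm{Cov}(a\mid\mathcal F_{n,H})\|=o(D)$, and $\mu$ is concentrated.*

*Proof.* Let $u$ be a top unit eigenvector of the posterior covariance. An extra hint of strength $\eta$ estimates $u\cdot a$ with mean square error $1/\eta$. It moves the posterior mean by $D\Delta$ in mean square. The law of total variance gives $\mathbb E\|\mathrm{Cov}\|\le D\Delta+1/\eta$.

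For the second claim, we first show that $\operatorname{Var}\log Z=O(D)$, where

$$Z=\mathbb E_{b\sim\mathcal N(0,I)}\Big[e^{b\cdot B-b^\top Hb/2}\prod_{k\le n}\bar L_b(y_k)\Big].$$

Let $Z^{(k)}$ omit sample $k$, and put $\delta_k=\log(Z/Z^{(k)})$. The ratio is the conditional density of $y_k$ given the other observations, relative to $P_0$. So (8) gives $\mathbb E\delta_k^2\le K$. The Efron–Stein and Gaussian Poincaré inequalities then give

$$\mathbb E\operatorname{Var}(\log Z\mid a)\le\sum_k\mathbb E\delta_k^2+\mathbb E\,\mu^\top H\mu=O(D).$$

To handle the dependence on $a$, differentiate the hint directly, and differentiate each $x_k$ through its Gaussian density given $a,z_k$. This needs no smoothness of the mechanism. It yields

$$\nabla_a\mathbb E[\log Z\mid a]=\mathbb E[H\mu\mid a]+\sqrt{S/D}\sum_k\mathbb E[z_kg_k\delta_k\mid a].$$

Here we subtracted $\log Z^{(k)}$, which is independent of $(z_k,g_k)$ given $a$. Since $z_kg_k$ has identity covariance, $|\mathbb E[z_kg_k\delta_k\mid a]|^2\le\mathbb E[\delta_k^2\mid a]$. The gradient therefore has mean square $O(D)$. The Poincaré inequality in $a$ finishes the variance bound.

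Now fix $0\preceq A\preceq I$. Observe in addition $dB'_t=A^{1/2}a\,dt+dW'_t$ for $0\le t\le\eta$, with $W'$ a Brownian motion. At time $t$ the total hint has matrix $H+tA$. Let $Z_t$ and $\mu_t$ be the corresponding normalizer and posterior mean. With $\tilde W$ the innovation Brownian motion, Itô's formula gives

$$\log Z_\eta-\log Z_0=\int_0^\eta\mu_t^\top A^{1/2}d\tilde W_t+\frac12\int_0^\eta\mu_t^\top A\mu_t\,dt.$$

The left side has standard deviation $O(\sqrt D)$. The stochastic integral has mean square at most $\eta D$. Since $\mathbb E|\mu_t-\mu|^2\le D\Delta$, we also have $\mathbb E|\mu_t^\top A\mu_t-\mu^\top A\mu|\le2D\sqrt\Delta$. Therefore

$$\frac1D\,\mathbb E|\mu^\top A\mu-\mathbb E\mu^\top A\mu|\le K\Big(\sqrt\Delta+\frac1{\eta\sqrt D}\Big).$$

For general $A$, split its symmetric part into positive and negative parts. ∎

Both $I(\mathcal F_{n,H};y)$ and $\Psi$ lie between $0$ and $I(a;x)\le S/2$. Lemmas 2 and 3 thus imply the following. For bounded $n/D$ and $\|H\|$, each $\varepsilon>0$, and all large $D$,

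$$\big|I(\mathcal F_{n,H};y)-\Psi(Q_n(H))\big|\le\varepsilon+K_\varepsilon\Delta_n(H). \tag{11}$$

### The variational formula

**Lemma 4.** *On $0\preceq Q\prec I$ we have $\nabla\Psi=\Gamma/(2D)$, where $\Gamma$ is continuous, nondecreasing, and satisfies $0\preceq\Gamma\preceq SI$.*

*Proof.* Observing $v$ is equivalent to observing a hint with $H=(I-Q)^{-1}-I$. Hence $\Psi=I(a;y)-i_1(H)+i_0(H)$. Its gradient in $H$ is $\frac12\mathbb E\,dd^\top$, where $d=\mathbb E[a-v\mid y,v]$.

Given $z$, the centered Gaussian vector $a-v-\sqrt{S/D}\,z(I-Q)g$ is uncorrelated with $(x,v)$. Therefore

$$d=\sqrt{S/D}\,(I-Q)\zeta,\qquad\zeta=\mathbb E[zg\mid y,v].$$

Since $dH=(I-Q)^{-1}\,dQ\,(I-Q)^{-1}$, the chain rule gives $\Gamma=S\,\mathbb E\zeta\zeta^\top\preceq SI$. Increasing $Q$ refines the hint, so conditional Jensen gives monotonicity. Continuity follows from that of $\nabla i_1$. ∎

*Proof of Theorem 1(a).* We use adaptive interpolation (Barbier and Macris, 2019), with order-preserving matrix paths as in Reeves (2020). The path follows secants of $\Psi$, so $\Psi$ need not be convex.

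Let $\Phi_h(Q)$ be the expression in braces in (4). Define

$$f_D(\alpha,h)=\frac NDI(a;y)+\frac h2-\frac{i_N(hI)}D.$$

We must show that $f_D=\varphi_D+o(1)$.

Given $0\preceq\bar Q\prec I$, start from $H_N=hI$. For $n=N-1,\dots,0$, define

$$\hat Q_n=Q_n(H_{n+1}),\qquad\Gamma_n=\int_0^1\Gamma\big((1-s)\bar Q+s\hat Q_n\big)\,ds,\qquad H_n=H_{n+1}+\Gamma_n/D.$$

Then $H_n\preceq(h+\alpha S)I$, and

$$\Psi(\hat Q_n)-\Psi(\bar Q)=\operatorname{tr}[\Gamma_n(\hat Q_n-\bar Q)]/(2D).$$

Write $\Delta_n=\Delta_n(H_{n+1})$, and note that $\Gamma_n/D\preceq\eta I$ for large $D$. The chain rule for information and the I-MMSE relation give

$$i_{n+1}(H_{n+1})-i_n(H_{n+1})=I(a;y)-I(\mathcal F_{n,H_{n+1}};y),$$

$$i_n(H_n)-i_n(H_{n+1})=\operatorname{tr}[\Gamma_n(I-\hat Q_n)]/(2D)+O(\Delta_n).$$

Subtract these and apply (11). The terms in $\hat Q_n$ cancel. Summing over $n$, with $i_0(H)=\frac12\log\det(I+H)$, gives

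$$f_D(\alpha,h)=\Phi_h(\bar Q)+\frac{\operatorname{tr}M-D-\log\det M}{2D}+O\Big(\varepsilon+\frac{K_\varepsilon}D\sum_n\Delta_n\Big)+o(1), \tag{12}$$

where $M=(I+H_0)(I-\bar Q)$. The eigenvalues of $M$ are positive, so the middle term is nonnegative. It vanishes if $\bar Q=I-(I+H_0)^{-1}$.

To control the error, let $\bar Q=\bar Q(h)$ be any nondecreasing function of $h$. Backward induction, using the monotonicity of $Q_n$ and $\Gamma$, shows that

$$H_n(h+\eta)\succeq H_n(h)+\eta I.$$

Hence $\Delta_n\le u_n(h+\eta)-u_n(h)$, where $u_n=\operatorname{tr}\hat Q_n/D$ is nondecreasing with values in $[0,1]$. The average of $\Delta_n$ over an interval of length $\sqrt\eta$ is thus at most $\sqrt\eta$.

Every such interval therefore contains an $h$ at which the error in (12) is $O(\varepsilon)+o(1)$. Moving to this $h$ costs $o(1)$, because $f_D$ and $\Phi_h$ are $\frac12$-Lipschitz in $h$.

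Taking $\bar Q$ constant and nearly optimal gives $f_D\ge\varphi_D-o(1)$.

For the reverse inequality, consider the map $\bar Q\mapsto I-(I+H_0)^{-1}$. It is continuous, nondecreasing in $(\bar Q,h)$, and bounded away from $I$. Its iterates from $0$ increase to a fixed point $\bar Q(h)$, which is nondecreasing in $h$. With this choice the middle term of (12) vanishes, so $f_D\le\varphi_D+o(1)$. ∎

### From information to learning curves

The best estimator is a top eigenvector of $\mathbb E[aa^\top/|a|^2\mid\mathcal F]$. Since $|a|^2/D\to1$ in $L^1$,

$$R_D^2=\mathbb E\|\mu\mu^\top+\mathrm{Cov}(a\mid\mathcal F)\|/D+o(1). \tag{13}$$

The chain rule also gives

$$f_D(\alpha,h)=\frac{\psi(h)}2+\frac1D\sum_{n<N}I(\mathcal F_{n,hI};y), \tag{14}$$

and the summands are nondecreasing in $n$.

*Proof of Theorem 1(b).* The function $f_D$ is convex in $h$, with derivative $\mathbb E|\mu|^2/(2D)$. At a differentiability point $h>0$ of the limit, convexity gives $\mathbb E|\mu|^2/D\to q(\alpha,h)$ and $\Delta_N(hI)\to0$. Now use Lemma 3 and (13). ∎

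*Proof of Theorem 1(c).* A hint cannot lower the optimal score. Letting $h\downarrow0$ in (b) gives the upper bound.

Suppose $\alpha<\alpha'<\alpha_c$. Put

$$\Lambda(Q)=-\frac{\operatorname{tr}Q+\log\det(I-Q)}{2D}\ \ge\ \frac{\operatorname{tr}Q^2}{4D}\ \ge\ \frac14\Big(\frac{\operatorname{tr}Q}D\Big)^2.$$

Since $\varphi(\alpha',0)=0$, we have $\alpha'\Psi\le\Lambda+o(1)$. It follows that $\varphi(\alpha,h)\le h^2/(4(1-\alpha/\alpha'))$, so $q(\alpha,0)=0$.

Conversely, suppose $R_D^2(\alpha,0)\to0$ along a subsequence. By (13) and Lemma 2(i),

$$I(\mathcal F_{N,0};y)=\mathcal H(\mu)+o(1)\le S\,\mathbb E|\mu|^2/(2D)+o(1)\to0.$$

The inequality is data processing from $x$ to $y$. By (14), $\varphi(\alpha,0)=0$, so $\alpha\le\alpha_c$. ∎

*Proof of Theorem 1(d).* We may assume $q=q(\alpha,0)>0$. Let $\mu$ be the posterior mean with a hint of strength $h_D$. By the proof of (b), we can let $h_D\to0$ so slowly that $\Delta_N(h_DI)\to0$ and $\mathbb E|\mu|^2/D\to q$. By Lemma 3, $\mu$ is concentrated, and both $|\mu|^2/D$ and $a\cdot\mu/D$ tend to $q$ in probability.

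Monotonicity in (14) gives, for small $\varepsilon>0$,

$$\limsup\big[I(\mathcal F_{N,h_DI};y)-I(\mathcal F_{N,0};y)\big]\le\frac{\varphi(\alpha+\varepsilon,0)-2\varphi(\alpha,0)+\varphi(\alpha-\varepsilon,0)}\varepsilon.$$

The right side vanishes as $\varepsilon\to0$. By Pinsker's inequality and Lemma 2(i), $P_\mu$ is asymptotically the law of $y$ given $\mathcal F_{N,0}$.

Draw an independent copy $\mu'$ from the conditional law of $\mu$ given $\mathcal F_{N,0}$. This requires no hint. By the triangle inequality,

$$\mathbb E\,\mathrm{TV}(P_\mu,P_{\mu'})\to0. \tag{15}$$

It suffices to prove that $\min_\pm|\mu\pm\mu'|^2=o_P(D)$. The estimator $\mu'/|\mu'|$ then has score $q+o_P(1)$, and randomization cannot beat the optimal score.

*Case (C1).* Intact samples alone contribute at least $c$ times the distance between $\mathcal N(0,I+S\mu\mu^\top/D)$ and $\mathcal N(0,I+S\mu'\mu'^\top/D)$. This is a two-dimensional comparison with tight parameters. So (15) forces $\|\mu\mu^\top-\mu'\mu'^\top\|=o_P(D)$, which suffices.

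*Case (C2).* Under MAR and $\mathbb P_0$, the missing entries are independent standard Gaussians given $y$. Thus $T$ is the zero-filled sample, and

$$\mathbb E_0[e_w\mid y]=e^{w\cdot T-|w_\Omega|^2/2},\qquad\bar L_v=\ell(|v_\Omega|^2/D,\ v\cdot T/\sqrt D). \tag{16}$$

Put $V_\pm=\mu\pm\mu'$ and

$$X_\pm=\frac{V_\pm\cdot T}{\sqrt D},\qquad A_\pm=\frac{|(V_\pm)_\Omega|^2}D,\qquad b=\frac{|\mu_\Omega|^2-|\mu'_\Omega|^2}D.$$

These scalars have bounded moments of every order. Concentration gives $b\to0$ in probability. Then (15) and (16) give $X_+X_-\to0$ in probability, hence in $L^2$.

Take $w=(sV_++tV_-)/\sqrt D$ in (16). The expectation is 1 for all $s,t$, so its $s^2t^2$ coefficient vanishes:

$$\mathbb E\big[(X_+^2-A_+)(X_-^2-A_-)-4bX_+X_-+2b^2\big]=0.$$

Consequently

$$\mathbb EA_+A_-=-\mathbb EA_+(X_-^2-A_-)-\mathbb EA_-(X_+^2-A_+)+o(1). \tag{17}$$

Let $M_j=\mathbb E_0[\mathbf 1_{j\in\Omega}(xx^\top-I)]$. Duality gives $\|M_j\|_F\le\sqrt2$. Since $\mathbb E_0[(V_-\cdot x)^2-|V_-|^2\mid y]=D(X_-^2-A_-)$,

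$$\mathbb EA_+(X_-^2-A_-)=\frac1D\sum_j\mathbb E\Big[V_{+,j}^2\,\frac{V_-^\top M_jV_-}D\Big].$$

Both factors in the bracket have bounded moments. The second has $L^1$ norm at most $4\operatorname{tr}|M_j|/D=O(D^{-1/2})$. By Hölder's inequality the average tends to zero. The same holds with the signs exchanged.

So (17) gives $\mathbb EA_+A_-\to0$. Finally, (C2) gives $\mathbb E_0A_+A_-\ge c|V_+|^2|V_-|^2/D^2$, which proves the claim.

*Case (C3).* The vector $U=(T,x)\in\mathbb R^{2D}$ is sub-Gaussian. It is concentrated, because $T$ and $x$ are, and for $\|A\|\le1$,

$$\mathbb E_0|(x-T)^\top AT|\le(D\,\mathbb E_0\|C_y\|)^{1/2}=o(D).$$

By Lemma 1, the four projections of $T$ and $x$ on $\mu/\sqrt D$ and $\mu'/\sqrt D$ are asymptotically jointly Gaussian given $(\mu,\mu')$. In their covariances, $\mathbb E_0TT^\top=\mathbb E_0Tx^\top$ may be replaced by $\tau I$. Indeed, the difference has nuclear norm $o(D)$, while $\mu$ and $\mu'$ have covariance at most $I$.

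Let $M$ be the Gram matrix of $\mu/\sqrt D$ and $\mu'/\sqrt D$, with columns $M_1,M_2$. Tilt by $L_\mu$, using (8). Under $P_\mu$, the pair $(T\cdot\mu,T\cdot\mu')/\sqrt D$ is then asymptotically centered Gaussian with covariance

$$\tau M+S\tau^2M_1M_1^\top.$$

Under $P_{\mu'}$ the same holds with $M_2$ in place of $M_1$. Since $M$ is tight, (15) forces $\min_\pm|M_1\pm M_2|\to0$ in probability. This proves the claim. ∎

### The effective signal-to-noise ratio

*Proof of Theorem 2.* Let $v\sim\mathcal N(0,Q)$, and put

$$u=T^\top QT/D,\qquad b=T^\top Qx/D,\qquad\xi=v\cdot T/\sqrt D.$$

Both $|v|^2$ and $x^\top Qx$ equal $\operatorname{tr}Q+o_P(D)$. By (8), we may therefore replace $L_v$ in (9) by $\tilde L=\ell(x^\top Qx/D,\ v\cdot x/\sqrt D)$. Gaussian tilting gives the exact identities

$$\mathbb E_v\tilde L=1,\qquad\mathbb E_v[\tilde L\xi^2]=u+Sb^2,\qquad\mathbb E_v\ell(u,\xi)=1.$$

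Apply Gibbs' inequality with the trial density $\ell(u,\xi)$ for $(v,y)$:

$$\Psi(Q)+o(1)\ge\mathbb E[\tilde L\log\ell(u,\xi)]=\frac12\mathbb E_0\Big[\frac{S(u+Sb^2)}{1+Su}-\log(1+Su)\Big].$$

Since $\mathbb E_0[b\mid y]=u$, we have $\mathbb E_0[b^2\mid y]\ge u^2$. The right side is thus at least $\frac12\mathbb E_0\psi(Su)$.

Now let the mechanism be unambiguous. For the copies in (10), $(x^l)^\top Qx^{l'}/D=u+o_P(1)$ whenever $l\ne l'$. Pass to a subsequence on which $\operatorname{tr}Q/D\to r$ and $u$ converges in law. The projections $v\cdot x^l/\sqrt D$ then converge jointly to $\sqrt u\,G_0+\sqrt{r-u}\,G_l$, with independent standard Gaussians $G_l$.

The moment argument of Lemma 2 shows that $\bar L_v$ converges in law to

$$\mathbb E_{G_1}\ell\big(r,\sqrt u\,G_0+\sqrt{r-u}\,G_1\big)=\ell(u,\sqrt u\,G_0).$$

Given $u$, this limit has $\mathbb E[\ell\log\ell]=\psi(Su)/2$. This proves equality in the first part of (5).

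Suppose $\alpha S^2\lambda>1$. For some $\varepsilon>0$ and infinitely many $D$, there is $0\preceq Q\preceq I$ with $\alpha S^2\mathbb E_0u^2-\operatorname{tr}Q^2/D\ge\varepsilon$. Since $\mathbb E_0u^3$ is bounded, Taylor expansion gives

$$\Phi_0(tQ)\ge\varepsilon t^2/4-Kt^3-o(1).$$

A small fixed $t$ shows that $\varphi(\alpha,0)>0$.

Suppose instead that $\alpha S^2\lambda<1$ and the mechanism is unambiguous. If $\operatorname{tr}Q^2\ge\varepsilon D$, then $\psi(s)\le s^2/2$ and $\Lambda\ge\operatorname{tr}Q^2/(4D)$ give $\Phi_0(Q)\le o(1)$. Otherwise Lemma 4 gives $\Phi_0(Q)\le\alpha S\sqrt\varepsilon/2$. Hence $\varphi(\alpha,0)=0$.

Finally, assume $\tau$-balance as well. Jensen's inequality in an eigenbasis of $Q$ gives

$$\psi\Big(\tau S\,\frac{T^\top QT}{|T|^2}\Big)\le\frac{T^\top\psi(\tau SQ)\,T}{|T|^2}.$$

Taking expectations, $\Psi(Q)\le\operatorname{tr}\psi(\tau SQ)/(2D)+o(1)$, with equality for multiples of $I$. The supremum in (4) then separates over eigenvalues:

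$$\varphi(\alpha,h)=\frac12\max_{0\le r<1}\big\{\alpha\psi(\tau Sr)+(1+h)r+\log(1-r)\big\}.$$

At $h=0$, the derivative of the expression in braces is

$$r\Big[\frac{\alpha\tau^2S^2}{1+\tau Sr}-\frac1{1-r}\Big].$$

The bracket is strictly decreasing, so the unique maximizer is $\rho(\alpha,\tau S)$. The envelope theorem gives the remaining claims. ∎

### The mechanisms of Section 5

*Missing at random.* Here $C_y$ is the projection onto the missing coordinates, so the mechanism is unambiguous. Conditioning $x^\top Qx$ on $y$ gives $T^\top QT+\sum_{j\notin\Omega}Q_{jj}$. Since $\operatorname{Var}_0(x^\top Qx)\le2D$,

$$\mathbb E_0\Big(T^\top QT-\sum_{j\in\Omega}Q_{jj}\Big)^2\le2D.$$

This proves (6). Also $\mathbb E_0TT^\top=I-\mathbb E_0C_y=\operatorname{diag}(\mathbb P_0(j\in\Omega))$. The stated assumptions therefore give $(1-m)$-balance.

*Self-masking.* The coordinates of $T$ are i.i.d. and centered, with variance $\tau$ and finite fourth moment. The matrix $C_y$ is diagonal and bounded. Hence (C3) holds.

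*Logistic selection.* Each $\pi(\omega\mid x)$ is log-concave in $x$. The Brascamp–Lieb variance inequality gives $C_y\preceq I$.

*Lost samples.* We have $T=x$ and $C_y=0$ on kept samples. On lost samples, $\|C_y\|\le1/m$ and $|T|^2\le1/m$. Thus $\Psi(Q)=\frac{1-m}2\psi(S\operatorname{tr}Q/D)+o(1)$. Concavity of $\log\det$ reduces (4) to the scalar problem above, with $(1-m)\alpha$ in place of $\alpha$ and $\tau=1$.

*Proof of Theorem 3.* For every $j$,

$$(x_j^2-t^2)\big(\mathbf 1_{j\in\Omega}-\mathbf 1_{|x_j|\le t}\big)\ge0.$$

Sum over $j$, and use $T_j=x_j$ on $\Omega$. If the missing rate is at most $m$, this gives $\mathbb E_0|T|^2\ge\tau_*(m)D$. The choice $Q=I$ then shows $\lambda\ge\tau_*(m)^2$. By (5), $\alpha_c\le(\tau_*(m)S)^{-2}$.

If no uniform $c$ existed, we could choose mechanisms with $R_D^2(\alpha,0)\to0$ and with $\varphi_D$ convergent. This would contradict Theorem 1(c).

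For the second claim, deleting the entries with $|x_j|>t$ is self-masking with $\tau=\tau_*(m)$. Its optimal curve $\rho(\alpha,\tau_*(m)S)$ vanishes in the stated range. ∎
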